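\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mfL}{($\mathfrak{L}$)}
\newcommand{\mfLo}{($\mathfrak{L}_0$)}
\newcommand{\mfD}{($\mathfrak{D}$)}
\newcommand{\mfC}{($\mathfrak{C}$)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Short Proof of Convergence for the Predictive Distribution of the
Observations in Sequential Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle filter predicts the next observation of a state space model by means
of a mixture with one component per particle. Elvira, M\'iguez and Djuri\'c proved
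that this mixture converges almost surely to the exact predictive distribution,
with an explicit rate, when the likelihood is positive, bounded and smooth and the
predictive tails decay polynomially. In this paper we give a short proof of their
theorem from first principles. Integrating out the observation turns the mixture
into an ordinary particle average, whose error is controlled by a counting
argument and a pathwise induction. The smoothness and tail assumptions are not
needed, and the error with $M$ particles is $O(M^{-1/2+\epsilon})$ however heavy
the tails are. The same induction, applied to vector-valued test functions, gives
the accompanying total variation bound and a rate for the rank statistic used to
adapt the number of particles.
\end{abstract}

\begin{IEEEkeywords}
Particle filtering, predictive distribution, almost sure convergence, error rates,
total variation, rank statistics.
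\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}

Particle filters \cite{Gordon93} approximate the posterior distribution of a
hidden Markov state by a set of $M$ random samples. Since the state is not
observed, the quality of this approximation cannot be checked directly. What can
be checked is the forecast that the filter makes of the next observation. Elvira,
M\'iguez and Djuri\'c \cite{EMD17} based an online rule for choosing $M$ on this
comparison. Their main theorem states that the forecast $\mu_t^M$ converges almost
surely (a.s.) to the exact predictive distribution $\mu_t$, and bounds the error
for every bounded test function.

The proof in \cite{EMD17} adapts the analysis of kernel density estimators by
Crisan and M\'iguez \cite{Crisan14} and takes six lemmas. It starts from the $L_p$
error bounds for particle filters in \cite{Miguez13}, applies them to the
likelihood and its derivatives, and obtains uniform convergence of the predictive
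density on growing hypercubes by induction on the dimension of the observations. A
tail assumption then controls the mass outside the hypercubes. The later study
\cite{EMD21} builds on the results of \cite{EMD17}, and we know of no other proof
of the theorem in the literature.

Several earlier techniques are close to the ones used here. Almost sure
convergence of particle averages is classically proved by induction on time, with
fourth moments and the Borel--Cantelli lemma; see Crisan and Doucet
\cite{Crisan02}. The description of resampling and propagation as a single
conditionally independent sampling step is standard in Del Moral's treatment
\cite{DelMoral04}. For densities of the state, K\"unsch \cite{Kunsch05} studied
the $L_1$ error of mixture approximations by induction, and Coufal \cite{Coufal14}
studied the $L_2$ error of kernel estimators. Lacoste-Julien, Lindsten and Bach
\cite{Lacoste15} measured particle errors in a reproducing kernel Hilbert space.

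\subsection{Contributions}

We show that the main theorem of \cite{EMD17} requires no approximation of
densities. Both $\mu_t^M$ and $\mu_t$ arise by applying the same observation
kernel to a distribution of the state. By Fubini's theorem the kernel can be moved
onto the test function, which stays bounded. This familiar duality replaces the
derivative estimates, the induction on the dimension, the hypercubes and the tail
estimate.

What remains is the a.s.\ rate for the particle average of a bounded function.
That rate is known \cite[Lemma 4]{EMD17}, but we prove it in full. We follow the
scheme of \cite{Crisan02} with moments of arbitrary order, and pass to a.s.\
bounds \emph{before} the induction on time. No moment bound has to be carried
through the random normalization of the weights, and the induction step reduces to
dividing two convergent sequences. The only outside tools are Fubini's theorem,
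Markov's inequality and the Borel--Cantelli lemma.

The resulting theorem has fewer assumptions than the original, and its rate does
not depend on the tails. The argument applies without change to test functions
with values in a Hilbert space. Two choices of that space recover the total
variation bound and the theorem on rank statistics in \cite{EMD17}.

\subsection{Organization of the paper}

Section \ref{sPF} fixes the model and the algorithm. Section \ref{sConv} states
the convergence theorem and compares it with the original, Section \ref{sRank}
treats the rank statistic, and Section \ref{sConcl} concludes. The entire proof of
the main theorem is in Appendix \ref{apMain}. Appendices \ref{apTV} and
\ref{apRank} prove the two complementary results.

\section{Particle filtering}\label{sPF}

\subsection{State space models and predictive distributions}

All sets and functions are taken to be Borel measurable. We write
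$(f,\alpha):=\int f\,d\alpha$, and $B(\mathcal{Z})$ for the bounded real functions
on a set $\mathcal{Z}$, with supremum norm $\|\cdot\|_\infty$.

The state $\{X_s\}_{s\ge0}$ is a Markov chain on $\mX\subseteq\Real^{d_x}$ with
initial law $\tau_0$ and transition kernels $\tau_s(dx'|x)$, which need not have
densities. We put $\tau_sf(x):=\int f(x')\tau_s(dx'|x)$. Given the states, the
observations $Y_s\in\mY\subseteq\Real^{d_y}$, $s\ge1$, are independent, and $Y_s$
has density $g_s(\cdot,X_s)$. In particular,
\begin{equation}\label{eqMass}
\int_\mY g_s(y,x)\,dy=1\qquad\text{for every }x\in\mX.
\end{equation}

Throughout the paper, a time $t\ge1$ and an arbitrary record $y_{1:t-1}$ are
fixed. We denote the past likelihoods by $\ell_s(x):=g_s(y_s,x)$ and assume the
following.
\begin{itemize}
\item[\mfLo] For $1\le s<t$, the function $\ell_s$ is positive and bounded.
\end{itemize}
Let $\xi_s$ be the law of $X_s$ given $Y_{1:s-1}=y_{1:s-1}$. Then $\xi_1$ is the
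law of $X_1$ and, for $1\le s<t$, Bayes' rule gives $\xi_{s+1}=\Phi_s(\xi_s)$,
where
\begin{equation}\label{eqPhi}
(f,\Phi_s(\alpha)):=\frac{(\ell_s\,\tau_{s+1}f,\alpha)}{(\ell_s,\alpha)}.
\end{equation}
The denominator is positive for every probability measure $\alpha$. The predictive
density and distribution of $Y_t$ are
\begin{equation}\label{eqMu}
p_t(y):=\int g_t(y,x)\,\xi_t(dx),\qquad \mu_t(dy):=p_t(y)\,dy.
\end{equation}

\subsection{The bootstrap particle filter}

We study the same algorithm as \cite{EMD17}.

\begin{algo}[Bootstrap filter with $M$ particles \cite{Gordon93}]
Draw $x_0^{(1)},\dots,x_0^{(M)}$ independently from $\tau_0$. At each time
$s\ge1$:
\begin{enumerate}
\item \emph{Propagation.} Independently for $m=1,\dots,M$, draw $\bar x_s^{(m)}$
from $\tau_s(\cdot|x_{s-1}^{(m)})$.
\item \emph{Resampling.} Independently for $m=1,\dots,M$, set
$x_s^{(m)}=\bar x_s^{(k)}$ with probability
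$w_s^{(k)}:=\ell_s(\bar x_s^{(k)})/\sum_{j}\ell_s(\bar x_s^{(j)})$.
\end{enumerate}
\end{algo}

We stop after the propagation at time $t$. The particle approximations are
\begin{equation}\label{eqMuM}
\xi_s^M:=\frac1M\sum_{m=1}^M\delta_{\bar x_s^{(m)}},\qquad
p_t^M(y):=\int g_t(y,x)\,\xi_t^M(dx),\qquad
\mu_t^M(dy):=p_t^M(y)\,dy.
\end{equation}
The filters for different $M$ are defined on one probability space and may depend
on each other in any way.

Each new particle selects its parent and moves independently of the other new
particles. This gives the only property of the algorithm that we use.
\begin{itemize}
\item[(P)] The particles $\bar x_1^{(1:M)}$ are independent and identically
distributed (i.i.d.) with law $\xi_1$. For $1\le s<t$, given $\bar x_s^{(1:M)}$,
the particles $\bar x_{s+1}^{(1:M)}$ are i.i.d.\ with law
$\sum_k w_s^{(k)}\tau_{s+1}(\cdot|\bar x_s^{(k)})=\Phi_s(\xi_s^M)$.
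\end{itemize}

\section{The asymptotic convergence result}\label{sConv}

For comparison, we recall the three assumptions made in \cite{EMD17}, each for
every time $s\ge1$.
\begin{itemize}
\item[\mfL] The function $g_s$ is positive and bounded on $\mY\times\mX$.
\item[\mfD] It has bounded derivatives in $y$ up to order $d_y$.
\item[\mfC] For all $0<\beta<1$ and $p\ge4$ there are $b,\eta>0$ such that
$\mu_s(\mY\setminus C_M)\le bM^{-\eta}$ for all $M$, where $C_M$ is the hypercube
of side $M^{\beta/p}$ centered at the origin.
\end{itemize}
Under these assumptions, \cite[Theorem 1]{EMD17} asserts that for every
$h\in B(\mY)$ and $\epsilon\in(0,\frac12)$ there is an a.s.\ finite random
variable (r.v.) $W_t^\epsilon$, not depending on $M$, such that
\begin{equation}\label{eqOld}
\left|(h,\mu_t^M)-(h,\mu_t)\right|\le
\frac{W_t^\epsilon}{M^{(\frac12-\epsilon)\wedge\eta}},
\end{equation}
where $\wedge$ denotes the minimum. We prove the following stronger statement.

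\begin{theorem}\label{thMain}
Suppose that \mfLo\ holds, and let $h\in B(\mY)$ and $\epsilon\in(0,\frac12)$.
There is an a.s.\ finite r.v.\ $W_t^\epsilon$ such that
\begin{equation}\label{eqNew}
\left|(h,\mu_t^M)-(h,\mu_t)\right|\le\frac{W_t^\epsilon}{M^{\frac12-\epsilon}}
\qquad\text{for all }M\ge1.
\end{equation}
Consequently, $(h,\mu_t^M)\to(h,\mu_t)$ a.s.
\end{theorem}

The proof is given in Appendix \ref{apMain}. Since \mfL\ implies \mfLo, and
\eqref{eqNew} implies \eqref{eqOld} for every value of $\eta$, Theorem
\ref{thMain} contains \cite[Theorem 1]{EMD17}.

In both theorems $W_t^\epsilon$ may depend on $h$. The proof in \cite{EMD17} also
yields a bound that is uniform over $\|h\|_\infty\le1$, that is, a bound on
\[
\Delta_t^M:=\sup_{\|h\|_\infty\le1}\left|(h,\mu_t^M)-(h,\mu_t)\right|
=\int_\mY|p_t^M(y)-p_t(y)|\,dy
\]
(see \cite[Lemma 6]{EMD17}). This too holds without smoothness. Let $\mL$ denote
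Lebesgue measure.

\begin{proposition}\label{prTV}
Suppose that \mfLo\ holds and $\|g_t\|_\infty<\infty$. Then $\Delta_t^M\to0$ a.s.
Suppose further that $\epsilon\in(0,\frac12)$, $b,\eta>0$, and that there are sets
$C_M\subset\Real^{d_y}$ with $\mL(C_M)\le M^\epsilon$ and
$\mu_t(\mY\setminus C_M)\le bM^{-\eta}$ for all $M$. Then there is an a.s.\ finite
r.v.\ $\tilde W_t^\epsilon$ such that
\[
\Delta_t^M\le\frac{\tilde W_t^\epsilon}{M^{(\frac12-\epsilon)\wedge\eta}}
\qquad\text{for all }M\ge1.
\]
\end{proposition}

Appendix \ref{apTV} contains the proof.

\begin{remark}
Under \mfC, the hypercubes with $d_y\beta/p\le\epsilon$ meet the conditions of
Proposition \ref{prTV}. The proof of \cite[Lemma 6]{EMD17} likewise chooses the
hypercubes according to $\epsilon$, and their volume is at most $M^\epsilon$.
Every exponent obtained there is therefore obtained here.
\end{remark}

\section{Convergence assessment via rank statistics}\label{sRank}

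Let $d_y=1$ and $K\ge1$. Given the particles, draw $K$ fictitious observations
from $\mu_t^M$ and the actual observation $Y_t$ from $\mu_t$, all independently.
Let $\mathbb{Q}_{K,M,t}(n)$ be the conditional probability that exactly $n$
fictitious observations are smaller than $Y_t$. The adaptive method of
\cite{EMD17} tests whether this rank is uniform, and \cite[Theorem 2]{EMD17} shows
that $\mathbb{Q}_{K,M,t}(n)\to1/(K+1)$ a.s.\ under \mfL, \mfD\ and \mfC. Here,
too, \mfLo\ is enough.

\begin{theorem}\label{thRank}
Suppose that \mfLo\ holds, and let $\epsilon\in(0,\frac12)$. There is an a.s.\
finite r.v.\ $V_t^\epsilon$ such that
\[
\left|\mathbb{Q}_{K,M,t}(n)-\frac1{K+1}\right|\le
\frac{K\,V_t^\epsilon}{M^{\frac12-\epsilon}}
\qquad\text{for all }M,K\ge1\text{ and }0\le n\le K.
\]
\end{theorem}

This is proved in Appendix \ref{apRank}.

\section{Conclusions}\label{sConcl}

An integral with respect to the particle forecast of an observation is the
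particle average of a bounded function of the state. Hence the convergence theorem
of \cite{EMD17} follows from the law of large numbers for the particles, and we
have given an elementary proof of that law with the required rate. Smoothness of
the likelihood plays no role, and the tails enter only the rate in total
variation. Like the original theorem, these results concern the bootstrap filter
at a fixed time, and the random constants depend on that time.

\appendices

\section{Proof of Theorem \ref{thMain}}\label{apMain}

Fix $\epsilon\in(0,\frac12)$ and put $r_M:=M^{-\frac12+\epsilon}$. For a random
sequence $\{R_M\}$ we write $R_M=O(r_M)$ if $\sup_M\|R_M\|/r_M<\infty$ a.s. This
is a property of individual sample paths, and it is unaffected by finitely many
terms.

In the two lemmas below, $f:\mX\to H$ is a bounded function with values in a real
separable Hilbert space.\footnote{Measurability of $f$ is equivalent to that of
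$\langle f,u\rangle$ for all $u\in H$. For a probability measure $\alpha$, the
vector $(f,\alpha)$ is defined by
$\langle(f,\alpha),u\rangle=(\langle f,u\rangle,\alpha)$, and its norm is at most
$\|f\|_\infty:=\sup_x\|f(x)\|$. Thus $\tau_sf$ is again bounded and measurable,
and \eqref{eqPhi} holds for such $f$.} \emph{Theorem \ref{thMain} uses only
$H=\Real$}, where $\langle u,v\rangle=uv$. The general case has the same proof and
serves Appendices \ref{apTV} and \ref{apRank}.

The first lemma is Cantelli's fourth-moment proof of the strong law (see
\cite[Sec.~6]{Billingsley95}), carried out with a higher even moment.

\begin{lemma}\label{lmSample}
For each $M$, let $\hat\alpha^M$ be the empirical measure of $M$ points of $\mX$
that, given a $\sigma$-algebra $\mG_M$, are i.i.d.\ with law $\alpha^M$. Then
$(f,\hat\alpha^M)=(f,\alpha^M)+O(r_M)$ for every bounded $f$.
\end{lemma}

\begin{proof}
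Rescale $f$ so that $\|f\|_\infty\le\frac12$. For a given $M$, call the points
$z_1,\dots,z_M$, and put $Z_m:=f(z_m)-(f,\alpha^M)$ and $S_M:=\sum_{m=1}^MZ_m$.
Given $\mG_M$, the $Z_m$ are independent and centered, with $\|Z_m\|\le1$. Choose
an integer $q$ with $2q\epsilon>1$ and expand
\[
E\|S_M\|^{2q}=\sum_{m_1,\dots,m_{2q}=1}^M
E\left[\langle Z_{m_1},Z_{m_2}\rangle\cdots
\langle Z_{m_{2q-1}},Z_{m_{2q}}\rangle\right].
\]
If an index $m$ occurs exactly once, the product is linear in $Z_m$, so it has
mean zero given $\mG_M$ and the other points. Every remaining term is at most $1$
and involves at most $q$ distinct indices. There are at most $M^qq^{2q}$ such
terms, since each is obtained by listing $q$ indices and assigning one item of the
list to each of the $2q$ positions. By Markov's inequality,
\[
P\left(\|S_M\|>Mr_M\right)\le\frac{M^qq^{2q}}{M^{q+2q\epsilon}}
=q^{2q}M^{-2q\epsilon}.
\]
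These probabilities are summable. By the Borel--Cantelli lemma, a.s.\
$\|S_M/M\|\le r_M$ for all large $M$.
\end{proof}

\begin{lemma}\label{lmFilter}
Under \mfLo, $(f,\xi_s^M)=(f,\xi_s)+O(r_M)$ for $1\le s\le t$ and every bounded
$f$.
\end{lemma}

\begin{proof}
We use induction on $s$, for all $H$ and $f$ at once. The case $s=1$ is Lemma
\ref{lmSample}, by (P). If the claim holds for some $s<t$, then
\[
(f,\xi_{s+1}^M)
=\frac{(\ell_s\,\tau_{s+1}f,\xi_s^M)}{(\ell_s,\xi_s^M)}+O(r_M)
=\frac{(\ell_s\,\tau_{s+1}f,\xi_s)+O(r_M)}{(\ell_s,\xi_s)+O(r_M)}+O(r_M)
=(f,\xi_{s+1})+O(r_M).
\]
The first equality is Lemma \ref{lmSample} with $\alpha^M=\Phi_s(\xi_s^M)$, by
(P). The second is the induction hypothesis for the two bounded functions
$\ell_s\,\tau_{s+1}f$ and $\ell_s$. The third follows from
$\xi_{s+1}=\Phi_s(\xi_s)$, because $(\ell_s,\xi_s)>0$ and $r_M\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
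Put
\[
f(x):=\int_\mY h(y)\,g_t(y,x)\,dy.
\]
By \eqref{eqMass}, $\|f\|_\infty\le\|h\|_\infty$. By \eqref{eqMu}, \eqref{eqMuM}
and Fubini's theorem,
\[
(h,\mu_t^M)-(h,\mu_t)=(f,\xi_t^M)-(f,\xi_t),
\]
and the right-hand side is $O(r_M)$ by Lemma \ref{lmFilter}. Hence
$W_t^\epsilon:=\sup_M|(h,\mu_t^M)-(h,\mu_t)|/r_M$ is a.s.\ finite and satisfies
\eqref{eqNew}.
\end{proof}

\section{Proof of Proposition \ref{prTV}}\label{apTV}

Take $H=L_2(\mY,dy)$ and $f(x):=g_t(\cdot,x)$. By \eqref{eqMass},
$\|f(x)\|^2\le\|g_t\|_\infty$. Fubini's theorem shows that $f$ is measurable, with
$(f,\xi_t^M)=p_t^M$ and $(f,\xi_t)=p_t$. For any $\epsilon\in(0,\frac12)$, Lemma
\ref{lmFilter} with $\epsilon/2$ in place of $\epsilon$ gives an a.s.\ finite
r.v.\ $U$ such that $\|p_t^M-p_t\|\le UM^{-\frac12+\frac\epsilon2}$ for all $M$.

Since both densities integrate to one, $\Delta_t^M=2\int(p_t-p_t^M)^+dy$, as in
Scheff\'e's lemma \cite{Scheffe47}. Following \cite{Crisan14,EMD17}, we split the
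integral along a set $C$ of finite volume. On $C$ we apply the Cauchy--Schwarz
inequality, and off $C$ we use $(p_t-p_t^M)^+\le p_t$. This gives, for all $C$ and
$M$ simultaneously,
\[
\Delta_t^M\le2\,\mL(C)^{\frac12}\,UM^{-\frac12+\frac\epsilon2}
+2\mu_t(\mY\setminus C).
\]
Letting $M\to\infty$ and then $C\uparrow\Real^{d_y}$ proves the first claim.
Taking $C=C_M$ proves the second, with $\tilde W_t^\epsilon:=2(U+b)$. \qed

\section{Proof of Theorem \ref{thRank}}\label{apRank}

Let $F$ and $F^M$ be the distribution functions of $\mu_t$ and $\mu_t^M$, both of
which are continuous, and put $B_n(u):=\binom Kn u^n(1-u)^{K-n}$. Conditioning on
$Y_t$, as in \cite[Appendix C]{EMD17}, gives
$\mathbb{Q}_{K,M,t}(n)=(B_n\circ F^M,\mu_t)$. Since $F(Y_t)$ is uniform on
$[0,1]$, we also have $(B_n\circ F,\mu_t)=\int_0^1B_n(u)\,du=1/(K+1)$.

Now $B_n(u)$ is the probability that exactly $n$ of $K$ independent uniform
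variables on $[0,1]$ fall below $u$. The counts at $u$ and $v$ differ only if one
of the variables lies between $u$ and $v$, so $|B_n(u)-B_n(v)|\le K|u-v|$.
Therefore
\[
\left|\mathbb{Q}_{K,M,t}(n)-\frac1{K+1}\right|
\le K\,(|F^M-F|,\mu_t)\le K\,\|F^M-F\|_{L_2(\mu_t)}.
\]
Take $H=L_2(\mu_t)$, and let $f(x)$ be the distribution function of the density
$g_t(\cdot,x)$, so that $\|f(x)\|\le1$. By Fubini's theorem $f$ is measurable,
with $(f,\xi_t^M)=F^M$ and $(f,\xi_t)=F$. Lemma \ref{lmFilter} shows that
$V_t^\epsilon:=\sup_M\|F^M-F\|_{L_2(\mu_t)}/r_M$ is a.s.\ finite. \qed

\end{document}
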